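# Estimating Causal Effects under Minimal Positivity through Double Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Double/debiased machine learning (DML) permits root-$N$ inference on causal effects with slowly converging learners. The DML-ID theorem of Jung, Tian, and Bareinboim (2021) gives this guarantee for every identifiable effect, provided that all variables are discrete and all conditional probabilities are bounded away from zero. Its estimator may also sum over exponentially many configurations. In this paper, we determine exactly which variables need positivity. Suppose that only the variables in a set $R$ have positive mechanisms, while the others may be continuous, singular, or deterministic. We show that an effect is identifiable if and only if $R$ contains the relevant treatments and the effect is identifiable in an explicit supergraph. Whenever this criterion holds, we construct a debiased estimator that uses $O(n^3)$ nuisance functions for $n$ variables and never enumerates a domain. Its error bounds do not depend on the size or dimension of the domains. It is doubly robust when the supports are known, and it has a second-order remainder when they are learned. When the criterion fails, no estimator is consistent.

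## 1 Introduction

Learning a causal effect from observational data involves two tasks. *Identification* expresses the interventional distribution $P_x(y)$ through the observational distribution $P$ and a causal graph $G$ (Pearl 2000). Complete algorithms are available for this task (Tian and Pearl 2003; Shpitser and Pearl 2006; Huang and Valtorta 2008). *Estimation* evaluates the resulting expression from finitely many samples.

For back-door adjustment, doubly robust estimators (Robins, Rotnitzky, and Zhao 1994) and DML (Chernozhukov et al. 2018) reduce the bias to a product of two nuisance errors. Jung, Tian, and Bareinboim (2021, Thm. 3) extended this property to all identifiable effects through the DML-ID estimator. Jung et al. (2023) did the same for combinations of observations and experiments.

Several estimators accommodate continuous or high-dimensional variables for particular families of effects. These include primal fixable treatments (Bhattacharya, Nabi, and Shpitser 2022; Guo and Nabi 2024), the sum-product functionals of unified covariate adjustment (Jung, Tian, and Bareinboim 2024), and the napkin graph (Guo et al. 2025). General identifiable effects can be reached by weighting (Jung, Tian, and Bareinboim 2020; Bhattacharya, Nabi, and Shpitser 2022) or by generative models (Rahman, Jordan, and Kocaoglu 2024), but those procedures are not debiased. A separate line of work studies efficiency under the constraints of the graph (Nabi, Guo, and Liu 2026; Wei 2026).

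Positivity has mostly been examined on the identification side. Kivva et al. (2022) showed that general identification results can fail without it. Hwang et al. (2024) derived sufficient positivity conditions for identification formulas. Chen and Darwiche (2024) studied variables that are *known* to be deterministic. We know of no published DML guarantee that holds under exactly those choices of positive mechanisms that make an effect identifiable. Two examples show why this matters.

**Example 1.** A patient's history $W_0$ is copied into a record $L$, which affects a later assessment $W_1$. The assessment influences a referral $T$, which influences the treatment $X$. The graph is

$$W_0\to L\to W_1\to T\to X\to Y,\qquad X\leftrightarrow W_1\leftrightarrow W_0\leftrightarrow Y.$$

DML-ID uses the weight $1/P(l\mid w_0)$ at a fixed value $l$. When $L=W_0$ is not constant, no choice of $l$ makes this weight finite for all $w_0$. Yet positivity of $T$ and $X$ alone turns out to suffice.

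**Example 2.** A patient's condition $W$ influences a device setting $T$. The setting and an unrecorded device state determine a waveform $B$, which guides the treatment. The graph is

$$W\to T\to B\to X\to Y,\qquad T\leftrightarrow B,\qquad X\leftrightarrow W\leftrightarrow Y.$$

Here $(T,B)$ need not have a density with respect to any product measure. Positivity of $\{T,X\}$ suffices, and so does positivity of $\{B,X\}$. Positivity of $X$ alone does not.

Our contributions are as follows:

1. We give a sound and complete polynomial-time criterion for identification when positivity is assumed only for a specified set of variables (Thm. 1).
2. Whenever the criterion holds, we construct an estimator with both properties of DML-ID, on arbitrary domains and with polynomial evaluation cost (Thm. 2).
3. We show that debiasedness persists when the supports are unknown, and that the weights and regressions can be learned by weighted least squares (Thm. 3, Prop. 1).

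All proofs appear in Appendix A.

## 2 Preliminaries

**Notations.** The variables $V=(V_1,\dots,V_n)$ are topologically ordered, and we identify each with its index. For $K\subseteq V$, $V_K$ is the corresponding subvector and $K_{<i}=\{k\in K:k<i\}$. The set $Pa(C)$ consists of $C$ and its parents, and $G(C)$ is the subgraph on $C$. Two laws are *equivalent* if they have the same null sets. They are *$\Gamma$-equivalent* if their density ratio lies in $[1/\Gamma,\Gamma]$. We write $\mathbb E_{\mathcal D}$ for the average over a sample $\mathcal D$.

Each variable takes values in a standard Borel space. On such spaces, disintegrations and density ratios of probability kernels have jointly measurable versions. Every kernel can also be sampled as a measurable function of its argument and a uniform variable (Kallenberg 2017, Ch. 1).

**Structural Causal Models.** A structural causal model (SCM) with graph $G$ sets $V_i=f_i(V_{pa(i)},U_i)$. Here $U_i$ is a subvector of a collection of independent exogenous variables. Two variables share an exogenous variable only if a bidirected edge joins them. A *c-component* is a connected component of the bidirected edges.

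**Causal Effect Identification.** The target is $\psi=\mathbb E_x[h(Y)]$, where $h$ is bounded and $\mathbb E_x$ refers to $do(X=x)$. Taking $h$ to be an indicator gives $P_x(y)$. Let $D$ consist of $Y$ and its ancestors in $G(V\setminus X)$, and let $D_1,D_2,\dots$ be the c-components of $G(D)$. Treatments outside $Pa(D)$ have no influence on $Y$ once the others are set, so we discard them. Thus $X=Pa(D)\setminus D$. We put $A=D\cup X$.

**Double Machine Learning.** Theorem 3 of Jung, Tian, and Bareinboim (2021) assumes discrete variables, conditional probabilities above some $p_{\min}>0$, and bounded nuisance estimates. The nuisances come in pairs, each with a weight $\pi$ and a regression $\mu$. The theorem has two parts.

- *Debiasedness:* if all nuisances are consistent, the error is an asymptotically normal term plus $O_P(\sum\|\hat\pi-\pi\|\,\|\hat\mu-\mu\|)$.
- *Double robustness:* the estimator is consistent if one member of every pair is consistent.

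## 3 Expressing Causal Effects under Minimal Positivity

We attach positivity to individual mechanisms.

**Definition 1 (Noisy variable).** $V_i$ is *$\Lambda$-noisy* if $U_i$ has a component $\varepsilon_i$ that enters no other mechanism, and there is a law $\nu_i$ with the following property. For every value of the remaining arguments of $f_i$, the law of $V_i$ induced by $\varepsilon_i$ is $\Lambda$-equivalent to $\nu_i$. For a treatment, we also require $\nu_i(\{x_i\})\ge1/\Lambda$. A variable is *noisy* if this holds for some finite $\Lambda$.

For a finite variable and uniform $\nu_i$, this says that the mechanism gives every value a probability bounded away from zero. We let $R$ be a set of noisy variables and assume nothing about the other mechanisms. A variable outside $R$ may transmit its inputs exactly, which motivates the next definition.

**Definition 2 (Bypass graph).** The graph $G^R$ has the bidirected edges of $G$. It has an edge $a\to b$ whenever $G$ has a directed path from $a$ to $b$ with no interior vertex in $R$. We write $Pa^R(C)$ for $Pa(C)$ computed in $G^R$, and set $K_j=Pa^R(D_j)$.

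The added edges resemble those of latent projection and of functional elimination (Chen and Darwiche 2024). However, no vertex is removed and no bidirected edge is added.

Algo. 1 runs the recursion of Tian and Pearl (2003) on $G^R$ and records which variables must be reweighted. Viewing identification as repeated reweighting goes back to the fixing operation of Richardson et al. (2023).

---

**Algorithm 1:** PLAN$(G,X,Y,R)$

1. If $X\not\subseteq R$, return FAIL.
2. For each $j$, start from $C=V$ and an empty list of steps, and repeat:
   - (a) Replace $C$ by the c-component of $G(C)$ containing $D_j$. If $C=D_j$, proceed to the next $j$.
   - (b) Choose $w\in C\setminus D_j$ with no child in $G^R(C)$. If there is none, return FAIL.
   - (c) Let $K=Pa^R(C)$. For each $i\in K\setminus C$ with $i>w$, in increasing order, append the step $(i,H,H')=(i,\,K_{<i},\,K_{<i}\setminus\{w\})$.
   - (d) Remove $w$ from $C$.
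3. Return the lists. The steps for $D_j$ are indexed by $(j,s)$, $s=1,\dots,r_j$.

---

There are at most $n^3$ steps. Our estimator needs only the following property of the observational law.

**Definition 3 (Overlap).** A plan has *overlap* under $P$ if, almost surely:

1. $P(dv_i\mid V_H)$ and $P(dv_i\mid V_{H'})$ are equivalent for every step $(i,H,H')$;
2. $P(dv_i\mid V_{A_{<i}})$ and $P(dv_i\mid V_{(K_j)_{<i}})$ are equivalent for every $j$ and $i\in D_j$;
3. $P(V_i=x_i\mid V_{A_{<i}})>0$ for every $i\in X$.

It has *$\Gamma$-overlap* if these pairs are $\Gamma$-equivalent and the last probabilities are at least $1/\Gamma$.

The assumptions of DML-ID give $\Gamma$-overlap with $\Gamma=1/p_{\min}$. Noise in $R$ alone is also enough.

**Lemma 1 (Noise implies overlap).** *If Algo. 1 returns a plan and every variable in $R$ is $\Lambda$-noisy, then the plan has $\Lambda^{4n}$-overlap.*

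From now on, the index $a$ ranges over the steps $(j,s)$ and the variables $i\in D$.

**Definition 4 (Working kernels).** For a step $a$ given by $(i,H,H')$, a *working kernel* $\rho_a$ draws $V_i$ given $V_{H'}$. For $a=i\in D_j$, it draws the variables in $A_{<i}\setminus K_j$ given $V_{(K_j)_{<i}}$. The *canonical* kernel $\rho_a^0$ is the corresponding conditional law under $P$. A working kernel is *admissible* if it is almost surely equivalent to $\rho^0_a$.

Admissibility only asks for the correct null sets. Under the assumptions of DML-ID, uniform kernels are admissible. Working kernels play the role of the numerators of stabilized weights (Robins, Hernán, and Brumback 2000) and of the auxiliary density of Guo et al. (2025).

Starting from $P_{j,0}=P$, for the step $(j,s)$ given by $(i,H,H')$ define

$$\pi_{j,s}(v_H,v_i)=\frac{\rho_{j,s}(dv_i\mid v_{H'})}{P_{j,s-1}(dv_i\mid v_H)},\qquad dP_{j,s}=\pi_{j,s}\,dP_{j,s-1}.\tag{1}$$

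For $i\in D_j$, let $Z_i$ be the vector indexed by $A_{<i}$ that agrees with $V$ on $(K_j)_{<i}$ and has its other coordinates drawn from $\rho_i$.

**Lemma 2 (Representation by reweighting).** *Assume overlap and admissible kernels. Then each $P_{j,s}$ is a probability law equivalent to $P$. Moreover, for $i\in D_j$ and $V\sim P_{j,r_j}$:*

1. *The law of $(Z_i,V_i)$ is equivalent to the $P$-law of $V_{A_{\le i}}$.*
2. *The $P_x$-law of $V_{A_{<i}}$ has a density $\pi_i$ with respect to the law of $Z_i$.*
3. *The conditional law of $V_i$ given $Z_i$ is a conditional law of $V_i$ given $V_{A_{<i}}$ under $P_x$.*

*If there is $\Gamma$-overlap and each $\rho_a$ is $\Gamma$-equivalent to $\rho_a^0$, then all $\pi_a$ and all $1/\pi_{j,s}$ are bounded by a constant depending only on $n$ and $\Gamma$.*

**Theorem 1 (Soundness and completeness).** *The following are equivalent.*

1. *Algo. 1 returns a plan.*
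2. *$X\subseteq R$, and $P_x(y)$ is identifiable in $G^R$ in the usual sense, among finite SCMs with positive $P$.*
3. *On all domains, any two SCMs with graph $G$, noisy variables $R$, and the same $P$ give $Y$ the same law under $do(x)$.*

*If they fail, there are two SCMs with four-valued variables, $4$-noisy $R$, and the same $P$, whose values of $\psi$ differ by at least $4^{-n}$ for some $|h|\le1$. Even among strictly positive models with $4$-noisy $R$, every estimator then has worst-case mean absolute error at least $4^{-n}/2$, at every sample size.*

With $R=V$, Algo. 1 succeeds for every identifiable effect. Statement 3 is monotone in $R$. Hence at most $n$ further runs, each attempting to delete one variable, find an inclusion-minimal set of variables that need positivity.

**Demonstration 1 (Algo. 1 for Example 1).** Take $R=\{T,X\}$. The first c-component is $\{W_0,W_1,X,Y\}$. Removing $W_1$ yields the step $(T,\{W_0,L,W_1\},\{W_0,L\})$. The next c-component is $\{W_0,Y\}$, and removing $W_0$ yields $(X,\{W_0\},\emptyset)$. The record $L$ is never reweighted.

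**Demonstration 2 (Algo. 1 for Example 2).** For $R=\{T,X\}$, removing $W$ from $\{W,X,Y\}$ yields $(T,\{W\},\emptyset)$ and $(B,\{W,T\},\{T\})$. The second step reweights a variable outside $R$, and Lemma 1 guarantees that this is possible. For $R=\{X\}$, the bypass graph contains $W\to X$ and the algorithm fails.

## 4 Orthogonal Scores for Causal Estimands

We debias each reweighting by the usual augmentation (Robins, Rotnitzky, and Zhao 1994). We combine the variables in $D$ as in the recursive scores of Chernozhukov et al. (2022). Every integral is replaced by a simulated draw.

An *augmented observation* $O$ consists of $V$ and one draw from each working kernel, independent given $V$. It determines two arguments, $Z_a$ and $Z_a^*$, for each index.

- For a step $(i,H,H')$, let $Z_a=(V_H,V_i)$ and $Z^*_a=(V_H,V_i^*)$, where $V_i^*$ is the draw from $\rho_a$.
- For $i\in D$, $Z_i$ was defined above. If $k$ is the next index of $D$, let $Z_k^*$ consist of $(Z_i,V_i)$ and the assigned values of the treatments between $i$ and $k$.
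- For the first index $i_1$ of $D$, let $Z^*_{i_1}$ consist of the assigned values of the earlier treatments.

**Definition 5 (Score).** Let $\hat\pi_a,\hat\mu_a$ be bounded functions. For $i\in D$ with successor $k$ in $D$, put $F_i=\hat\mu_k(Z_k^*)$. For the last index of $D$, let $F_i$ be $h$ evaluated at the $Y$-coordinates of $(Z_i,V_i)$. Define

$$S_{j,r_j}=\sum_{i\in D_j}\hat\pi_i(Z_i)\{F_i-\hat\mu_i(Z_i)\}.$$

For $a=(j,s)$ with $s=r_j,\dots,1$, put $F_a=S_{j,s}$ and

$$S_{j,s-1}=\hat\pi_a(Z_a)\{F_a-\hat\mu_a(Z_a)\}+\hat\mu_a(Z_a^*).$$

The *score* is $\mathcal V=\hat\mu_{i_1}(Z^*_{i_1})+\sum_jS_{j,0}$.

Let $\mathbb E_a$ denote expectation over $O$, with $V\sim P_{j,s-1}$ if $a=(j,s)$ and $V\sim P_{j,r_j}$ if $a\in D_j$. Let $\|\cdot\|_a$ be the associated $L_2$ norm for functions of $Z_a$. The target of $\hat\mu_a$ is the regression of its own response,

$$\mu_a^\dagger(Z_a)=\mathbb E_a[F_a\mid Z_a].$$

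This target depends on the fits that enter $F_a$. Such targets are familiar from sequentially doubly robust estimation (Luedtke et al. 2017; Díaz et al. 2023).

**Lemma 3 (Exact bias).** *Under overlap and with admissible kernels,*

$$\mathbb E_P[\mathcal V]-\psi=\sum_a\mathbb E_a\big[(\hat\pi_a-\pi_a)(\mu_a^\dagger-\hat\mu_a)\big].\tag{2}$$

When the weights are bounded, the *oracle score* $\mathcal V_0$ is obtained by using the true weights and, recursively, the true regressions. We denote these regressions by $\mu_a$ and set $\phi(V)=\mathbb E[\mathcal V_0\mid V]-\psi$. By Lemma 3, $\phi$ has mean zero.

**Demonstration 3 (Score for Example 2).** Writing $1,2$ for the two steps,

$$\begin{aligned}S_2&=\hat\pi_Y(X)\{h(Y)-\hat\mu_Y(X)\},\\ S_1&=\hat\pi_2(W,T,B)\{S_2-\hat\mu_2(W,T,B)\}+\hat\mu_2(W,T,B^*),\\ \mathcal V&=\hat\mu_Y(x)+\hat\pi_1(W,T)\{S_1-\hat\mu_1(W,T)\}+\hat\mu_1(W,T^*).\end{aligned}$$

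With canonical kernels, $\pi_1=P(dt)/P(dt\mid w)$ and $\pi_2=P(db\mid t)/P(db\mid w,t)$.

## 5 Double Machine Learning Estimators

**Definition 6 (DML-MP estimator).** Split $N$ i.i.d. observations $\mathcal D$ into halves $\mathcal D_0$ and $\mathcal D_1$. The DML estimator under minimal positivity is computed as follows.

1. Fit the nuisances on $\mathcal D_1$.
2. For each observation in $\mathcal D_0$, average $\mathcal V$ over $M$ independent sets of draws. Let $T(\mathcal D_0;\mathcal D_1)$ be the mean of these averages.
3. Exchange the halves, and let $T_N$ be the mean of the two results.

We assume that $h$ and all nuisance estimates are bounded by a constant $\kappa$. Conditions on nuisance errors apply to both halves, and remainders for $T_N$ are summed over both. The next theorem is the main result.

**Theorem 2 (Properties of DML-MP).** *Suppose that Algo. 1 returns a plan with overlap, and fix admissible working kernels. Let*

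$$\Delta=\sum_a\|\hat\pi_a-\pi_a\|_a\,\|\hat\mu_a-\mu_a^\dagger\|_a,$$

*with $0\cdot\infty=0$. Then:*

1. ***Debiasedness.*** *If all the errors in $\Delta$ are $o_P(1)$ and $M\to\infty$, then*
$$T_N-\psi=\mathbb E_{\mathcal D}[\phi]+o_P(N^{-1/2})+O_P(\Delta).$$
*If also $\Delta=o_P(N^{-1/2})$, then $\sqrt N(T_N-\psi)$ converges in law to $\mathrm{Normal}(0,\mathbb E\phi^2)$.*

2. ***Double robustness.*** *If, for every $a$, one of the two errors is $o_P(1)$, then $T_N$ is consistent.*

3. ***Domain-free error.*** *For all $N$ and $M\ge1$,*
$$\mathbb E\big[(T(\mathcal D_0;\mathcal D_1)-\psi)^2\mid\mathcal D_1\big]^{1/2}\le cN^{-1/2}+\Delta,$$
*where $c$ depends only on $n$ and $\kappa$.*

4. ***Scalability.*** *There are at most $n^3+n$ nuisance pairs. Given the fits, $T_N$ takes $O(n^3NM)$ nuisance evaluations, draws, and arithmetic operations.*

Taking $R=V$ and uniform kernels covers every effect and distribution allowed by the DML-ID theorem, with a different set of nuisances. By Lemma 1, Thm. 2 also covers every SCM whose noisy variables meet the criterion of Thm. 1. For any other set $R$, noise in $R$ does not even guarantee that a consistent estimator exists.

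Double robustness can also be stated with targets that do not depend on other fits. Suppose that $\hat\mu_a$ is the mean of $F_a$ under a model for the conditional law of $O$ given $Z_a$. Then $|\hat\mu_a-\mu^\dagger_a|$ is at most $2\|F_a\|_\infty$ times that model's total variation error. So it suffices that, for each $a$, either this model or the weight is consistent.

**Demonstration 4 (Dependence on the domains).** Part 3 fails for DML-ID even with true nuisances. Consider the graph $X\to L\to Y$, $X\leftrightarrow Y$. Let the variables be independent and uniform, with $X,Y$ binary and $L$ taking $d\ge N$ values. On a half-sample of size $m=N/2$, DML-ID equals

$$\frac12+\frac dm\sum_{t=1}^m\hat p(L_t)\Big\{1(Y_t=y)-\frac12\Big\},\qquad \hat p(l)=\frac1d+\frac2m\sum_{t:X_t=x}\Big\{1(L_t=l)-\frac1d\Big\}.$$

Since $\hat p(L_t)\ge1/m$ whenever $X_t=x$, the variance is at least $d^2/(8m^3)$. It diverges when $d\gg N^{3/2}$. With uniform kernels and true nuisances, DML-MP has weights at most $2$ and error $O(N^{-1/2})$ for every $d$.

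When the supports are unknown, we use generative models $\hat\rho_a$ fitted on the training half to the canonical kernels. These are ordinary conditional laws under $P$. The fitted models may put mass outside the true support.

Let $\pi_a^0,\mu_a^0,\phi^0$ be the oracle quantities for the canonical kernels. With $\mathrm{Hel}^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$, define

$$e_\rho^2=\max_a\mathbb E_P\,\mathrm{Hel}^2(\hat\rho_a,\rho_a^0),\qquad e_\pi=\max_a\|\hat\pi_a-\pi_a^0\|,\qquad e_\mu=\max_a\|\hat\mu_a-\mu_a^0\|.$$

The norms are $L_2$ norms under the relevant marginals of $P$. Put $e=e_\rho+e_\pi+e_\mu$. The symbol $\lesssim$ hides constants depending only on $n$, $\Gamma$, and $\kappa$.

**Theorem 3 (Debiasedness with unknown supports).** *Under $\Gamma$-overlap, the estimator computed with the kernels $\hat\rho_a$ satisfies*

$$\mathbb E\Big[\big(T(\mathcal D_0;\mathcal D_1)-\psi-\mathbb E_{\mathcal D_0}[\phi^0]\big)^2\,\Big|\,\mathcal D_1\Big]^{1/2}\lesssim\frac{e+M^{-1/2}}{\sqrt N}+(e_\pi+e_\rho)\,e.$$

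*In particular, if $e=o_P(N^{-1/4})$ and $M\to\infty$, then $\sqrt N(T_N-\psi)$ converges in law to $\mathrm{Normal}(0,\mathbb E[(\phi^0)^2])$.*

It remains to learn the nuisances. Let $\Pi_a=\prod_{t<s}\pi_{j,t}$ for $a=(j,s)$, and $\Pi_a=\prod_{t\le r_j}\pi_{j,t}$ for $a\in D_j$. Put $\Pi_a^*=\Pi_a$ for a step, $\Pi^*_{i_1}=1$, and $\Pi_k^*=\Pi_i\pi_i(Z_i)$ when $k$ follows $i$ in $D$. Then $\pi_a$ and $\mu_a^\dagger$ minimize, respectively, the expectations of

$$\Pi_a\,g(Z_a)^2-2\Pi_a^*\,g(Z_a^*)\qquad\text{and}\qquad\Pi_a\,g(Z_a)^2-2\Pi_aF_a\,g(Z_a).\tag{3}$$

The first is a least-squares density ratio, or Riesz, loss (Kanamori, Hido, and Sugiyama 2009; Chernozhukov et al. 2022).

**Proposition 1 (Learning the nuisances).** *Assume $\Gamma$-overlap. Fit the kernels, then the weights, then the regressions, using a separate equal-sized fold for each fit. Order the weights and regressions so that the quantities needed in Eq. (3) have already been estimated. Minimize each empirical loss over a finite class $\mathcal F$ of functions bounded by $\kappa$.*

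*Let $\delta_\pi$ be the maximum, over the weights, of*

$$\min_{g\in\mathcal F}\|g-\pi_a^0\|+\sqrt{(1+\log|\mathcal F|)/N},$$

*and define $\delta_\mu$ in the same way with $\mu_a^0$. Then $e_\pi=O_P(e_\rho+\delta_\pi)$ and $e_\mu=O_P(e_\rho+\delta_\pi+\delta_\mu)$.*

Infinite classes can be replaced by finite nets.

## 6 Conclusion

We characterized the sets of variables whose positivity makes a causal effect identifiable (Thm. 1). For exactly those sets, we obtained DML estimators on arbitrary domains with polynomial evaluation cost (Thms. 2 and 3).

Some limitations remain. We do not claim semiparametric efficiency, and the constants may grow very quickly with the number of variables. The necessity proof uses four-valued variables. Double robustness requires admissible kernels. Finally, the training scheme of Prop. 1 reuses earlier weights, so that particular scheme does not protect against misspecified weights.

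## A Proofs

### Background results

Let $U_C$ collect the exogenous variables that enter the mechanisms of $C$. The first lemma is a kernel form of the c-factors of Tian and Pearl (2003). It fixes versions of conditional laws that are shared by different experiments, a point that requires care on continuous domains (Gill and Robins 2001).

**Lemma A.1 (Shared kernels).** *For each $C\subseteq V$ there are kernels $q_i^C$, $i\in C$, depending only on the coordinates in $Pa(C)_{<i}$, with the following property.*

*Let $Pa(C)\subseteq K\subseteq K^*$. Generate $V_{K^*}$ in order, using $f_i$ for $i\in C$. Let every other variable be a function of earlier variables and of a random element $\Xi$ independent of $U_C$. Then $q_i^C$ is a conditional law of $V_i$ given $V_{K_{<i}}$, for every $i\in C$.*

*Proof.* Let $\gamma_0$ be the law of $U_C$. For $i\notin C$, put $\gamma_i=\gamma_{i-1}$. For $i\in C$, let $q_i^C$ be the law of $f_i(v_{pa(i)},U_i)$ when $U_C\sim\gamma_{i-1}(\cdot\mid v)$. Let $\gamma_i$ be a jointly measurable conditional law of $U_C$ given that this value equals $v_i$. Only coordinates in $Pa(C)$ enter these definitions.

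By substituting the equations of the variables in $K^*\setminus K$, we may assume $K^*=K$. We claim that, given $V_{K_{\le i}}$, the elements $U_C$ and $\Xi$ are independent and $U_C$ has law $\gamma_i$.

Given the past, each new variable is a function of only one of these two elements. Conditioning on it preserves their independence and leaves the law of the other unchanged. For $i\in C$, the law of the new variable is $q_i^C$ and the updated law of $U_C$ is $\gamma_i$. Induction proves the claim and the lemma. □

We say that a law on $K\supseteq Pa(C)$ *carries* $C$ if it has the conditional laws $q_i^C$ for $i\in C$. Every such law can be generated as in Lemma A.1. To do so, draw each variable outside $C$ from its conditional kernel using a fresh uniform variable. The generated law has the same successive kernels, so it is the same law.

**Lemma A.2 (Invariants of Algo. 1).** *Suppose $X\subseteq R$. Throughout the algorithm, with $K=Pa^R(C)$:*

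1. *every vertex of $K\setminus R$ has all its $G$-parents in $K$;*
2. *no bidirected edge joins $C$ to $K\setminus C$;*
3. *the vertex $w$ chosen in line (b) has no $G$-child in $K\setminus(C\cup R)$.*

*Moreover, $Pa^R(D)=A$.*

*Proof.* Statement 1 is immediate for vertices in $C$. A vertex $i\in K\setminus(C\cup R)$ has a path to $C$ with no interior vertex in $R$. Prepending a parent of $i$ gives another such path. This proves statement 1. If that parent were $w$, then $w$ would have a child in $G^R(C)$, which proves statement 3.

Statement 2 holds for $C=V$. It survives line (a), because distinct c-components are not joined by bidirected edges. It survives line (d), because $w\notin Pa^R(C\setminus\{w\})$.

Finally, trace backwards a path into $D$ with no interior vertex in $R$. Its interior avoids $X$, and parents of $D$ lie in $D\cup X$. Hence its interior lies in $D$ and its first vertex lies in $A$. The reverse inclusion follows from $A=Pa(D)$. □

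### Proof for Lemma 1

Let $P^\circ$ be the law obtained by drawing every $V_i$, $i\in R$, independently from $\nu_i$. Let $U'$ consist of all exogenous variables except the $\varepsilon_i$, $i\in R$. Under both $P$ and $P^\circ$, $V$ is the same function of $(U',V_R)$. The density ratio between the two laws of $(U',V_R)$ is a product of $|R|$ factors in $[1/\Lambda,\Lambda]$.

Thus $P$ and $P^\circ$ are $\Lambda^n$-equivalent, and corresponding conditional laws are $\Lambda^{2n}$-equivalent. For conditions 1 and 2 of Def. 3, it therefore suffices to show that the two conditional laws coincide under $P^\circ$.

If $i\in R$, both equal $\nu_i$. There are two remaining cases.

*A step with $i\notin R$.* Put $L=K\setminus(C\cup R)$, so that $i\in L$. By Lemma A.2(1), $V_K$ is generated under $P^\circ$ without reference to variables outside $K$. By Lemma A.2(2), $U_L$ is independent of $U_C$. Apply Lemma A.1 to $L$, with $\Xi$ consisting of $U_C$ and the draws for $R$. The conditional law of $V_i$ given $V_{K_{<i}}$ is then $q_i^L$. By Lemma A.2(3), it does not depend on $V_w$.

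*An index $i\in D_j\setminus R$.* Apply Lemma A.1 on $A$ to $L=D_j\setminus R$, with $\Xi$ consisting of $U_{D\setminus D_j}$ and the draws for $R$. This is allowed because $X\subseteq R$. The conditional law of $V_i$ given $V_{A_{<i}}$ depends only on $Pa(L)_{<i}\subseteq(K_j)_{<i}$.

For condition 3, a treatment takes its assigned value with probability at least $\Lambda^{-2}$ given $U'$ and all earlier variables. The bound persists after averaging. □

### Proof for Lemma 2

Recall that $\Pi_a$ is the product of the step weights preceding $a$ in its list. Write $\theta_a=d\rho_a/d\rho_a^0$.

*Equivalence.* Let $a=(j,s)$ be the step $(i,H,H')$, and suppose that $P_{j,s-1}$ is equivalent to $P$. Its density is $\Pi_a$, so Bayes' rule gives

$$\pi_a=\theta_a\cdot\frac{P(dv_i\mid V_{H'})}{P(dv_i\mid V_H)}\cdot\frac{\mathbb E_P[\Pi_a\mid V_H]}{\mathbb E_P[\Pi_a\mid V_H,V_i]}.\tag{4}$$

This is the density ratio of two equivalent probability kernels. It is positive and finite, and it has conditional mean one given $V_H$ under $P_{j,s-1}$. Hence $P_{j,s}$ is a probability law equivalent to $P$.

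*The law carries $C$.* We show that, throughout Algo. 1, the marginal of the current law on $K=Pa^R(C)$ carries $C$. Initially, $P$ carries $V$.

In line (a), let $C'$ be the new c-component. Generate the current marginal as in Lemma A.1 and append $U_{C\setminus C'}$ to $\Xi$. That lemma shows that the marginal on $Pa^R(C')$ carries $C'$.

In line (c), $H=K_{<i}$. Multiplying by $\pi_a$ therefore replaces the kernel of $V_i$ by $\rho_a$ and leaves the other successive kernels on $K$ unchanged. Since $i\notin C$, the law still carries $C$.

After line (c), no kernel of a variable in $K\setminus C$ depends on $V_w$. No mechanism in $C\setminus\{w\}$ uses $V_w$ either. Thus $V_{K\setminus\{w\}}$ is generated as Lemma A.1 requires for $C\setminus\{w\}$, and the invariant survives line (d).

*The three statements.* The $K_j$-marginal of $P_{j,r_j}$ carries $D_j$. The simulated coordinates of $Z_i$ are independent of $V_i$ given $V_{(K_j)_{<i}}$. So the conditional law of $V_i$ given $Z_i$ is $q_i^{D_j}$. The $A$-marginal of $P_x$ also carries $D_j$, by Lemma A.1 with $\Xi=U_{D\setminus D_j}$.

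Relative to the $P$-law of $V_{A_{<i}}$, the law of $Z_i$ has the positive density $\theta_i\,\mathbb E_P[\Pi_i\mid V_{(K_j)_{<i}}]$. Almost surely, $q_i^{D_j}$ is equivalent to $P(dv_i\mid V_{(K_j)_{<i}})$, and hence, by overlap, to $P(dv_i\mid V_{A_{<i}})$. This proves statement 1.

The same equivalence, together with condition 3 of Def. 3, shows by induction along $A$ that $P_x\ll P$ on $A$. This proves statement 2, with

$$\pi_i=\frac{(dP_x/dP)(V_{A_{<i}})}{\theta_i\,\mathbb E_P[\Pi_i\mid V_{(K_j)_{<i}}]},\tag{5}$$

where the numerator is the ratio of the marginals on $A_{<i}$. Any version of the conditional law of $V_i$ given $Z_i$ agrees with $q_i^{D_j}$ outside a null set. That set is also $P_x$-null, which gives statement 3.

*Bounds.* Under the quantitative assumptions, induction in Eq. (4) bounds the step weights above and below. Consequently each ratio $q_i^{D_j}/P(dv_i\mid V_{A_{<i}})$ is bounded. The numerator in Eq. (5) is a product of such ratios and of treatment factors at most $\Gamma$, and the denominator is bounded below. □

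### Proof for Theorem 1

**Statement 1 implies statement 3.** Lemma 1 gives overlap. With canonical kernels, the law of each $(Z_i,V_i)$ in Lemma 2 is determined by $P$. That lemma then determines all successive conditional laws of $V_D$ under $P_x$.

**Failure gives a counterexample.** We adapt the parity construction of Shpitser and Pearl (2006). Each variable is a pair of bits $(\alpha_v,\beta_v)$, and sums of bits are modulo two. A *noise bit* is an independent Bernoulli$(1/4)$ variable. Bits not otherwise specified are independent fair coins.

For each $v\in D\setminus Y$, choose a child $d(v)\in D$. For $v\in D$, set

$$\beta_v=\sum_{u:d(u)=v}\beta_u+\zeta_v+\text{a noise bit},$$

with $\zeta_v$ specified below. Let $h(Y)=(-1)^{\sum_{v\in Y}\beta_v}$. Summing these equations over $D$ gives

$$\psi=2^{-|D|}\,\mathbb E_x\big[(-1)^{\sum_{v\in D}\zeta_v}\big].\tag{6}$$

*Failure in line 1.* Take $i\in X\setminus R$, and make $V_i$ a constant different from $x_i$. In the first model, all $\zeta_v$ vanish. In the second, one child $v\in D$ of $i$ has $\zeta_v=1(V_i=x_i)$. The observational laws agree, while $\psi=\pm2^{-|D|}$. Every variable except $V_i$ is $4$-noisy.

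*Failure in line (b).* Here $X\subseteq R$ and $C\supsetneq D_j$ is connected by bidirected edges. Every vertex of $C\setminus D_j$ has a child in $G^R(C)$, and therefore a path to $D_j$ in that graph. If $C$ avoided $X$, then $Pa^R(D)=A$ would give $C\subseteq D$. This contradicts the fact that $D_j$ is a c-component of $G(D)$. Hence $C\cap X\ne\emptyset$.

Let $L$ be the set of vertices outside $C\cup R$ that have a directed path to $C$ with all interior vertices outside $C\cup R$. Every $v\in(C\setminus D_j)\cup L$ has a $G$-child in $C\cup L$. Choose one and call it $c(v)$. Iterating $c$ leads to $D_j$. For $v\in C\setminus D_j$, let $\tau(v)$ be the next vertex of $C$ on this route.

In both models, put $\zeta_v=\alpha_v$ for $v\in D_j$ and $\zeta_v=0$ otherwise. Also put $\alpha_v=\sum_{u:c(u)=v}\alpha_u$ for $v\in L$.

In the first model, attach independent hidden fair bits $U_e$ to the edges of a bidirected spanning tree of $C$. With noise bits $N_v$, set

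$$\alpha_v=\sum_{u:c(u)=v}\alpha_u+\eta_v,\qquad \eta_v=\sum_{e\ni v}U_e+N_v\qquad(v\in C).$$

Eliminating $L$ gives

$$\alpha_v+\sum_{u:\tau(u)=v}\alpha_u=\eta_v\qquad(v\in C).\tag{7}$$

The sum of $\eta_v$ over any nonempty proper subset of $C$ is a fair bit, because a tree edge leaves the subset. The sum over all of $C$ satisfies $\mathbb E(-1)^{\sum_C\eta_v}=\lambda$, where $\lambda=2^{-|C|}$. Eq. (7) is a triangular bijection, and it gives $\sum_C\eta_v=\sum_{D_j}\alpha_v$. Fourier inversion now yields

$$P(\alpha_C)=2^{-|C|}\big\{1+\lambda(-1)^{\sum_{D_j}\alpha_v}\big\}.\tag{8}$$

In the second model, the first bits on $C\setminus D_j$ are fair coins. For $v\in D_j$, set $\alpha_v=\sum_{e\ni v}U_e+N_v'$, using a bidirected spanning tree of $D_j$. The bits $N'_v$ are independent with $\mathbb E(-1)^{N'_v}=\lambda^{1/|D_j|}$. The same calculation gives Eq. (8).

All other bits have the same conditional law given $\alpha_C$ in both models, so the observational laws agree. Every variable outside $L$ takes each value with probability at least $1/16$ given its parents and the $U_e$. Since $L\cap R=\emptyset$, all variables in $R$ are $4$-noisy with uniform $\nu_i$.

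Now intervene on $X$. In the second model, Eq. (6) gives $\psi=2^{-|D|}\lambda\ge4^{-n}$.

In the first model, $L\cap X=\emptyset$, so Eq. (7) still holds for $v\in C\setminus X$. Let $C_0$ contain the vertices of $C$ whose $\tau$-route, including the vertex itself, avoids $X$. Then $D_j\subseteq C_0\subsetneq C$. If $\tau(u)\in C_0$, then $u$ lies in $C_0\setminus D_j$ or in $X$. Conversely, every $u\in C_0\setminus D_j$ has $\tau(u)\in C_0$. Summing Eq. (7) over $C_0$ therefore gives

$$\sum_{v\in D_j}\alpha_v=\text{constant}+\sum_{v\in C_0}\eta_v.$$

This is a fair bit, so $\psi=0$. Thus statement 3 fails.

**Statements 1 and 2 are equivalent.** Both require $X\subseteq R$. In that case, Lemma A.2 shows that $D$ and its c-components are the same in $G$ and $G^R$. So Algo. 1 behaves identically on $(G,R)$ and on $(G^R,V)$.

If it succeeds, every positive finite law has overlap, and Lemma 2 identifies the effect in $G^R$. If it fails, the construction above applied to $(G^R,V)$ has $L=\emptyset$ and gives a positive counterexample.

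**Strictly positive models.** In both counterexample models, replace each variable by a uniform draw with probability $\epsilon$, independently across variables. The models become positive, and $R$ stays $4$-noisy. Each $\psi$ changes by at most $2n\epsilon$, and the laws of $N$ observations are within $2nN\epsilon$ in total variation. The sum of the two risks of any estimator is thus at least $(4^{-n}-4n\epsilon)(1-2nN\epsilon)$ for small $\epsilon$. Let $\epsilon\to0$. □

### Proof for Lemma 3

All responses and estimates are bounded, and every true weight is integrable. So all expectations below exist.

For a step $a=(j,s)$, Eq. (1) gives

$$\mathbb E_a[\hat\mu_a(Z_a^*)]=\mathbb E_a[\pi_a\hat\mu_a(Z_a)],\qquad\mathbb E_{P_{j,s}}[S_{j,s}]=\mathbb E_a[\pi_aF_a].$$

Consequently,

$$\mathbb E_{P_{j,s-1}}[S_{j,s-1}]-\mathbb E_{P_{j,s}}[S_{j,s}]=\mathbb E_a[(\hat\pi_a-\pi_a)(F_a-\hat\mu_a)].$$

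Conditioning on $Z_a$ replaces $F_a$ by $\mu_a^\dagger$. Summing over $s$ expresses $\mathbb E_P[S_{j,0}]$ as $\mathbb E_{P_{j,r_j}}[S_{j,r_j}]$ plus the corresponding terms of Eq. (2).

For $i\in D$,

$$\mathbb E_i[\hat\pi_i(F_i-\hat\mu_i)]=\mathbb E_i[(\hat\pi_i-\pi_i)(\mu_i^\dagger-\hat\mu_i)]+\mathbb E_i[\pi_i(F_i-\hat\mu_i)].$$

By Lemma 2, weighting $(Z_i,V_i)$ by $\pi_i$ produces the $P_x$-law of $V_{A_{\le i}}$. The last term is therefore $\mathbb E_x[\hat\mu_k(V_{A_{<k}})-\hat\mu_i(V_{A_{<i}})]$, where $k$ is the successor of $i$. For the last index, $h(Y)$ replaces $\hat\mu_k$. These terms sum to $\psi-\hat\mu_{i_1}(Z^*_{i_1})$, which proves Eq. (2). □

### Proof for Theorem 2

Condition on $\mathcal D_1$. The score and all responses are bounded by a constant $c$ depending only on $n$ and $\kappa$. Hence $T(\mathcal D_0;\mathcal D_1)$ is an average of $N/2$ bounded i.i.d. terms. Its bias is at most $\Delta$, by Lemma 3 and the Cauchy–Schwarz inequality. This proves part 3.

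For part 2, consider one term of Eq. (2). It tends to zero if $\|\hat\pi_a-\pi_a\|_a$ does, because the other factor is bounded. For every $t>0$, its absolute value is also at most

$$(\kappa+t)\|\hat\mu_a-\mu_a^\dagger\|_a+(c+\kappa)\,\mathbb E_a[\pi_a1(\pi_a>t)].$$

If the regression is consistent, let $N\to\infty$ and then $t\to\infty$. The bias thus vanishes in probability, and the variance is $O(1/N)$.

For part 1, the true weights are bounded by $\kappa$, being limits of bounded estimates. We show that $\mathcal V\to\mathcal V_0$ in $L_2$, in probability. By Lemma 2 and overlap, the laws of $Z_a$ and $Z_a^*$ under $P$ are absolutely continuous with respect to the $\mathbb E_a$-law of $Z_a$. The laws of $O$ under all $P_{j,s}$ are equivalent. These laws are fixed, so convergence of uniformly bounded functions transfers along these relations.

Proceed in the order in which the responses are defined. If $F_a$ converges to its oracle version, then $\mu_a^\dagger\to\mu_a$, and so $\hat\mu_a\to\mu_a$. The next response then converges as well. The induction starts from $h$ and ends with $\mathcal V$.

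Let $\overline{\mathcal V}$ be the mean of $\mathcal V$ over the draws, given $V$. Then

$$T(\mathcal D_0;\mathcal D_1)-\psi-\mathbb E_{\mathcal D_0}[\phi]=(\mathbb E_P\mathcal V-\psi)+(\mathbb E_{\mathcal D_0}-\mathbb E_P)[\overline{\mathcal V}-\psi-\phi]+\xi.\tag{9}$$

The simulation error $\xi$ is centered with variance at most $2c^2/(NM)$. The middle term is centered with variance at most $2\|\overline{\mathcal V}-\psi-\phi\|^2/N=o_P(1/N)$. Averaging Eq. (9) over the two halves and applying the central limit theorem proves part 1.

For part 4, there are at most $n$ c-components, $n$ removals per component, and $n$ steps per removal. Def. 5 evaluates each nuisance at most twice. □

### Proof for Theorem 3

Condition on $\mathcal D_1$. Let $\mathbf P_0$ be the law of $O$ with $V\sim P$ and canonical kernels. Under $\mathbf P_0$, each $Z_a$ has the corresponding $P$-marginal as its law. By $\Gamma$-overlap, each $Z^*_a$ has a density at most $\Gamma^{n}$ relative to that marginal.

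**Step 1: Nearby admissible kernels.** Fix $a$ and a conditioning value. Let $p,q$ be the densities of $\hat\rho_a,\rho_a^0$ with respect to their sum. Let $p'$ be $p$ clipped to $[q/2,2q]$, and let $\rho_a$ have density $p'/\int p'$. Since $\int p'\in[1/2,2]$, the ratio $\theta_a=d\rho_a/d\rho_a^0$ lies in $[1/4,4]$.

Where clipping occurs, one of $p,q$ exceeds twice the other. Hence, everywhere,

$$|p-p'|\le(1-2^{-1/2})^{-2}(\sqrt p-\sqrt q)^2.$$

Normalizing changes $p'$ by $|1-\int p'|\le\int|p-p'|$ in $L_1$. Also, $|p'/q-1|\le(1+\sqrt2)|\sqrt{p/q}-1|$ on $\{q>0\}$. Integrating gives

$$\mathbb E_P\,\mathrm{TV}(\hat\rho_a,\rho_a)\lesssim e_\rho^2,\qquad\|\theta_a-1\|\lesssim e_\rho.$$

The score is a bounded function of $O$. Replacing all $\hat\rho_a$ by $\rho_a$ therefore changes its mean by $\lesssim e_\rho^2$. The kernels $\rho_a$ are used only in this proof.

**Step 2: Their nuisances.** Let $\pi_a,\Pi_a,\mu_a^\dagger$ refer to the kernels $\rho_a$. Products of bounded functions, reciprocals of functions bounded below, and conditional expectations are Lipschitz operations in $L_2$. Induction in Eq. (4), followed by Eq. (5), gives $\|\pi_a-\pi_a^0\|\lesssim e_\rho$. Here we use that the numerator of Eq. (5) does not depend on the working kernels.

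The $\mathbb E_a$-law of $O$ has density $\Theta_a=\Pi_a\prod_b\theta_b$ with respect to $\mathbf P_0$, where each $\theta_b$ is evaluated at its draw. This density is bounded above and below. It differs from its canonical counterpart by $\lesssim e_\rho$ in $L_2$.

Each response, and the score itself, is a fixed polynomial in $h$ and bounded nuisances evaluated at the $Z_b$ and $Z_b^*$. It therefore differs from its canonical oracle version by $\lesssim e_\pi+e_\mu$ in $L_2(\mathbf P_0)$. Since

$$\mu_a^\dagger=\frac{\mathbb E_{\mathbf P_0}[\Theta_aF_a\mid Z_a]}{\mathbb E_{\mathbf P_0}[\Theta_a\mid Z_a]},$$

we obtain $\|\mu_a^\dagger-\mu_a^0\|\lesssim e$. The norms $\|\cdot\|_a$ and $\|\cdot\|$ are comparable. Lemma 3 and Step 1 now bound the bias by a constant times $(e_\pi+e_\rho)e$.

**Step 3: Fluctuations.** Total variation is at most Hellinger distance. So replacing $\hat\rho_a$ by $\rho_a^0$ changes $\overline{\mathcal V}$ by $\lesssim e_\rho$ in $L_2(P)$. With Step 2, this gives $\|\overline{\mathcal V}-\psi-\phi^0\|\lesssim e$. Eq. (9), with $\phi^0$ in place of $\phi$, yields the stated bound. Averaging over the halves gives the limit law. □

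### Proof for Proposition 1

Eq. (1) and Lemma 2 give $\mathbb E_P[\Pi_a^*g(Z_a^*)]=\mathbb E_a[\pi_ag]$. With canonical oracle coefficients, each loss in Eq. (3) therefore has excess risk $\|g-g_0\|_a^2$ under $\mathbf P_0$. Here $g_0$ is the target, in a version that is bounded everywhere.

Condition on the earlier folds. Let $\delta$ be $e_\rho$ plus the $L_2(\mathbf P_0)$ errors of the two estimated coefficients in the loss. Let $\ell_g$ be the estimated loss at $g$ minus the estimated loss at $g_0$, and put $u_g=\|g-g_0\|_a$. The density bounds in the preceding proof and the Cauchy–Schwarz inequality give

$$|\ell_g|\lesssim1,\qquad\mathbb E_{\mathbf P_0}\ell_g^2\lesssim u_g^2,\qquad|\mathbb E_{\mathbf P_0}\ell_g-u_g^2|\lesssim\delta u_g.$$

The actual law $\mathbf P'$ of $O$ uses the kernels $\hat\rho_a$, so $\mathrm{Hel}^2(\mathbf P',\mathbf P_0)\lesssim\delta^2$. For densities $p$ and $q$,

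$$p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2,\qquad p\le2q+2(\sqrt p-\sqrt q)^2.$$

It follows that

$$\mathbb E_{\mathbf P'}\ell_g^2\lesssim u_g^2+\delta^2,\qquad|\mathbb E_{\mathbf P'}\ell_g-u_g^2|\lesssim\delta u_g+\delta^2.$$

Fix $\epsilon\in(0,1)$ and put $t^2=\log(2|\mathcal F|/\epsilon)/N$. By Bernstein's inequality and a union bound, with probability at least $1-\epsilon$, the empirical means $\bar\ell_g$ satisfy

$$|\bar\ell_g-u_g^2|\lesssim(\delta+t)u_g+(\delta+t)^2\qquad\text{for all }g\in\mathcal F.$$

Comparing the empirical minimizer $\hat g$ with the member of $\mathcal F$ closest to $g_0$ gives $u_{\hat g}\lesssim\min_{g\in\mathcal F}u_g+\delta+t$.

The coefficients of a weight loss involve only earlier weights. Those of a regression loss involve only weights and regressions that have already been fitted. Induction over the finitely many fits proves both bounds. □
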